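# On the Limit and the Accuracy of Adaptation Processes Controlled by Loss Comparisons

Claude

*Autonomous unpublished manuscript*

Two-step stochastic gradient algorithms are considered whose coefficients are controlled, with exponentially fading memory, by comparisons of the observed losses. The observations are independent, the losses are smooth and rarely almost tied, and the step widths decrease polynomially. It is shown that bounded trajectories approach the stationary points of a rank-weighted risk whose weight function depends on the control rule alone. For Fritzsch's rule, no admissible choice of the constants makes this weight function constant. The limit law of the averaged iterates is found at a nondegenerate minimum. It follows that a rule with positive mean gain either fails to estimate some mean value, or never improves on the asymptotic covariance of the optimal one-step algorithm. In linear regression with regular symmetric unimodal noise, however, rules matched to the noise density approach the Fisher information bound.

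## 1. INTRODUCTION

Let $x_1,x_2,\dots$ be independent observations with a common law. The task of adaptation is to locate the minimum point $w^*$ of

$$J(w)=E\,Q(x,w),\qquad w\in\mathbb R^d, \tag{1.1}$$

from values of the loss $Q$ and of its gradient $s=\nabla_wQ$. For one-step algorithms with prescribed matrix gains, the best asymptotic covariance is

$$V^*=\nabla^2J(w^*)^{-1}\operatorname{Cov}\{s(x,w^*)\}\,\nabla^2J(w^*)^{-1} \tag{1.2}$$

(see Tsypkin and Polyak [2]). Polyak and Juditsky [3] attain it with scalar gains by averaging the iterates.

Fritzsch [1] asked whether an inexpensive second level can do better. He added a momentum term and controlled its coefficient by the successive observed losses $Q_n$:

$$r_n=(1-\alpha_1)r_{n-1}+\alpha_2\operatorname{sign}(Q_{n-1}-Q_n)+\alpha_3,\qquad \alpha_i>0,\quad \alpha_2+\alpha_3<\alpha_1<1. \tag{1.3}$$

He argued that suitable constants give convergence to $w^*$ and can outperform the optimal one-step algorithm. The restart test of O'Donoghue and Candès [4], applied to sampled losses, uses the same information.

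The difficulty is that a loss and its gradient come from the same observation. A rule that looks at the losses therefore decides how much each observation counts.

It is known that adaptive gains can displace the limit; see Reddi, Kale and Kumar [5], and An and Huo [6]. Rank weights have also been introduced deliberately. Kawaguchi and Lu [7] and Mehta et al. [8] sort a batch of losses at a single point in order to minimize spectral risks in the sense of Acerbi [9]. Jiang et al. [10] track quantiles for a similar purpose. To our knowledge, the effect of a general comparison rule acting along the moving trajectory has not been determined.

The aim of this paper is to find the limit and the accuracy for all such rules with exponentially fading memory. The convergence asserted in [1] turns out to fail in general. The asserted superiority does occur, through a mechanism different from the one proposed there.

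## 2. COMPARISON RULES AND THEIR SPECTRA

Put $\Delta_n=w_n-w_{n-1}$, with $w_0$ fixed and $\Delta_0=0$. We consider

$$\Delta_n=r_n\Delta_{n-1}-\gamma_nc_ns_n,\qquad Q_n=Q(x_n,\tilde w_n),\quad s_n=s(x_n,\tilde w_n). \tag{2.1}$$

Here $\tilde w_n=w_{n-1}+t_n\Delta_{n-1}$, where $t_n$ is uniformly bounded and determined by $x_1,\dots,x_{n-1}$. In [1], $c_n=1$ and $t_n=0$. The letter $C$ denotes constants that may change from line to line.

A *comparison rule* gives $(r_n,c_n)$ as a function of the signs of $Q_i-Q_j$, $i,j\le n$. For some $\rho<1$ we require, on every sequence of losses,

$$|c_n|\le C,\qquad |r_{n+1}\cdots r_{n+k}|\le C\rho^k . \tag{2.2}$$

We also require fading memory: two finite sequences, possibly of different lengths, that end with the same $m$ terms give values of $(r,c)$ differing by at most $C\rho^m$. Rule (1.3) qualifies when $|r_1|\le\rho_0=(\alpha_2+\alpha_3)/\alpha_1$.

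The total weight that the gradient $s_n$ eventually receives is

$$W_n=c_n(1+T_n),\qquad T_n=r_{n+1}+r_{n+1}r_{n+2}+\cdots .$$

Since $T_{n-1}=r_n(1+T_n)$, the variable $z_n=w_n+T_n\Delta_n$ satisfies

$$z_n=z_{n-1}-\gamma_nW_ns_n. \tag{2.3}$$

This substitution is familiar for prescribed coefficients (see, e.g., [11]). Here $z_n$ and $W_n$ depend on future observations. We call a rule *positive* if $W_n\ge\omega$ on every sequence, for some $\omega>0$.

Let $W^m(q_{-m},\dots,q_m)=c_0\sum_{k=0}^m r_1\cdots r_k$, where the rule is started at $q_{-m}$. Let $U_k$, $k\in\mathbb Z$, be independent and uniform on $[0,1]$.

**Lemma 1.** For $n>m$,

$$|W_n-W^m(Q_{n-m},\dots,Q_{n+m})|\le C\rho^m. \tag{2.4}$$

On two-sided sequences, $W^m$ converges uniformly at the same rate to a function $W$. The functions $\varphi_m(u)=E\{W^m((U_k))\mid U_0=u\}$ converge on $[0,1]$, with all derivatives, to

$$\varphi(u)=E\{W((U_k))\mid U_0=u\}. \tag{2.5}$$

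*Proof.* Replace the factors of a product of length $k$ one at a time by their truncated versions. By (2.2) and fading memory, the total change is at most $Ck\rho^{k-1}\rho^m$. Summing over $k$, and bounding the terms $k>m$ by (2.2), gives (2.4). The same estimate gives $|W^{m+1}-W^m|\le C\rho^m$.

Given $U_0=u$ and the set of indices with $U_k<u$, the law of the order pattern does not depend on $u$. Hence $\varphi_m$ is a polynomial of degree at most $2m$. Markov's inequality for polynomials bounds the $j$-th derivative of $\varphi_{m+1}-\varphi_m$ by $C_j(m+1)^{2j}\rho^m$, which is summable. ∎

We call $\varphi$ the *spectrum* of the rule. It does not depend on the problem. With $F_w$ the distribution function of $Q(x,w)$, define

$$R(w)=\int_0^1\varphi(u)F_w^{-1}(u)\,du. \tag{2.6}$$

For $\varphi\equiv1$ this is $J$.

**Example 1 (restart).** Let $c_n=1$ and $r_n=\beta\,1\{Q_n<Q_{n-1}\}$, with $0<\beta<1$. Since $P(u>U_1>\dots>U_k)=u^k/k!$,

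$$\varphi(u)=e^{\beta u}.$$

In Nesterov's form, $t_n=r_n$, the test must be delayed, so that $r_n=\beta\,1\{Q_{n-1}<Q_{n-2}\}$. Then $\varphi(u)=1+\beta(1-u)e^{\beta u}$, which is decreasing. The first rule emphasizes large losses and the second emphasizes small ones.

**Example 2 (prescribed weights).** Let $1\le V_n\le C$ be a function of the order pattern of a fixed number of the latest losses, with $V_n=1$ until these are available. Put $c_n=1$ and $r_n=(V_{n-1}-1)/V_n$. Then

$$r_{n+1}\cdots r_{n+k}=\frac{V_n}{V_{n+k}}\prod_{j=n}^{n+k-1}\Big(1-\frac1{V_j}\Big),$$

so (2.2) holds. Iterating $V_n=1+r_{n+1}V_{n+1}$ gives $W_n=V_n$.

**Example 3 (compensation).** Let $\beta_n$ be produced by comparisons with fading memory, with $|\beta_n|\le\bar\beta<1$ and $\beta_0=0$. Put $c_n=1-\beta_n$ and $r_n=\beta_{n-1}(1-\beta_n)/(1-\beta_{n-1})$. This is the iterate-averaging form of momentum [11]. The series for $W_n$ telescopes to $1$.

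The following statements will be established under the assumptions given below:

1) the mean direction of (2.1) is exactly $-\nabla R$;

2) the spectrum of (1.3) is never constant;

3) the asymptotic covariance is a matrix determined by $\varphi$ and the problem, plus a nonnegative excess caused by the rule.

## 3. STABILITY AND GRADIENT PROPERTY

Throughout, we assume $E|Q(x,0)|<\infty$ and

$$|s(x,0)|\le L(x),\qquad |s(x,w)-s(x,w')|\le L(x)|w-w'|,\qquad EL^p<\infty\ \text{ for all }p. \tag{3.1}$$

For independent $x,x'$, some $0<\theta\le1$, and all $w$ and $\delta>0$, we assume

$$P\big(|Q(x,w)-Q(x',w)|\le\delta\big)\le C(1+|w|)^C\delta^\theta . \tag{3.2}$$

The step widths are

$$\gamma_n=\gamma_1n^{-\kappa},\qquad \gamma_1>0,\quad 1/(1+\theta)<\kappa\le1. \tag{3.3}$$

Condition (3.2) holds for every $\theta<1$ when $Q=\frac12\varrho^2$ and the absolute residual $\varrho$ has a density bounded uniformly in $w$. Indeed, let $\frac12\le\theta<1$. Given $\varrho'$, the event confines $\varrho$ to a set of length at most $4\min(\delta^{1/2},\delta/\varrho')\le4\delta^\theta(\varrho')^{1-2\theta}$. The last power has bounded expectation.

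**Theorem 1.** Let (3.1)–(3.3) hold, and consider any comparison rule.

(a) Almost surely on the event that $(w_n)$ is bounded, $R(w_n)$ converges and $\nabla R(w_n)\to0$.

(b) Suppose that the rule is positive, each $Q(x,\cdot)$ is convex and $J$ is strongly convex. Then $(w_n)$ is almost surely bounded. If $\varphi$ is also nondecreasing, $w_n$ converges almost surely to the unique minimum point of $R$.

Thus, in case (b), the first restart rule of Example 1 minimizes exactly the exponential spectral risk. Its coefficient of risk aversion is the momentum coefficient $\beta$.

As in the averaging method [12], we freeze the parameter. Extend $(x_k)$ to $k\in\mathbb Z$. Let $W_n(w)$ be the weight at position $n$ of the sequence $(Q(x_k,w))_k$, and put

$$Y_n(w)=W_n(w)\,s(x_n,w).$$

A superscript $m$ means that $W^m$ replaces $W$.

**Lemma 2.** For $\theta'<\theta$, $p\in\{1,2\}$ and $|w-w'|\le\frac12$,

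$$E|Y_0(w)-Y_0(w')|^p\le C(1+|w|)^C|w-w'|^{\theta'}. \tag{3.4}$$

Moreover, $R$ is continuously differentiable and

$$EY_0(w)=E\{\varphi(F_w(Q(x,w)))\,s(x,w)\}=\nabla R(w). \tag{3.5}$$

*Proof.* Put $\delta=|w-w'|$, and choose $m=O(\ln(1/\delta))$ with $\rho^m\le\delta$. Consider the event that $L(x_k)\le\delta^{-\epsilon}$ for all $|k|\le m$, and that the corresponding losses at $w$ are separated by more than $2(2+|w|)\delta^{1-\epsilon}$.

On this event the order patterns at $w$ and $w'$ agree, so the weights differ by $O(\delta)$. The complement has probability at most $Cm^2(1+|w|)^C\delta^{\theta(1-\epsilon)}$. Hölder's inequality with high moments of $L$ gives (3.4).

By (3.2), $F_w$ is continuous. The variables $F_w(Q(x_k,w))$ are therefore independent, uniform, and almost surely ordered like the losses. Conditioning on $x_0$ gives the first equality in (3.5). Denote the middle expression by $h(w)$. It is continuous by (3.4), so it remains to prove

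$$R(w')-R(w)=\int_0^1h(w+t(w'-w))^T(w'-w)\,dt. \tag{3.6}$$

For $\varphi(u)=ku^{k-1}$ we have $R(w)=E\max_{i\le k}Q(x_i,w)$. At each $w$ the maximizing index is almost surely unique, and the expected gradient of the maximum is $h(w)$. Fubini's theorem gives (3.6). Both sides are linear in $\varphi$ and continuous in the supremum norm, so (3.6) holds for all continuous $\varphi$. ∎

We write $X_n\prec a_n$ if $|X_n|=O(n^\epsilon a_n)$ for every $\epsilon>0$, with random constants. Let $\Omega_0$ be the event $\{w_n\prec1\}$. With $w_k=w_0$ for $k<0$, put

$$m_n=\lceil\ln^2n\rceil,\qquad v_n=w_{n-m_n-1},\qquad \xi_n(w)=Y_n^{m_n}(w)-EY_n^{m_n}(w),$$

$$\zeta_n=W_ns_n-\nabla R(z_{n-1}).$$

**Lemma 3.** Almost surely on $\Omega_0$, we have $z_n-w_n\prec\gamma_n$ and

$$\sum_{j\le n}|\zeta_j-\xi_j(v_j)|\prec n^{1-\kappa\theta}. \tag{3.7}$$

Also, both for $X_j=\xi_j(v_j)$ and for $X_j=\nabla R(v_j)^T\xi_j(v_j)$,

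$$\max_{k<l\le n}\ (l-k)^{-1/2}\Big|\sum_{k<j\le l}X_j\Big|\prec1. \tag{3.8}$$

*Proof.* The Borel–Cantelli lemma gives $L(x_n)\prec1$, so $s_n\prec1$ on $\Omega_0$. By (2.2),

$$|\Delta_n|\le C\sum_{k\le n}\rho^{n-k}\gamma_k|s_k|. \tag{3.9}$$

Hence $\Delta_n\prec\gamma_n$. Uniformly in $|k-n|\le m_n$, the differences $\tilde w_k-v_n$, $z_k-v_n$ and $Q_k-Q(x_k,v_n)$ are then all $\prec\gamma_n$.

Fix $\epsilon>0$. Let $E_n$ be the event that $|v_n|\le n^\epsilon$ and that two of the numbers $Q(x_k,v_n)$, $|k-n|\le m_n$, differ by at most $n^{\epsilon-\kappa}$. These observations are independent of $v_n$, so $P(E_n)\le Cm_n^2n^{C\epsilon-\kappa\theta}$. Therefore $\sum_n n^{\kappa\theta-1-(C+1)\epsilon}1_{E_n}$ is almost surely finite, and

$$\sum_{j\le n}1_{E_j}=O(n^{1-\kappa\theta+(C+1)\epsilon}).$$

For large $n$ outside $E_n$, the actual and frozen order patterns agree. For these $n$, Lemmas 1 and 2 give $\zeta_n-\xi_n(v_n)\prec n^{-\kappa\theta}$. The remaining terms are $\prec1$. This proves (3.7).

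Let $\mathcal F_n=\sigma(x_k:k\le n)$. Suppose that variables $X_j$ are $\mathcal F_{j+m_j}$-measurable and centered given $\mathcal F_{j-m_j-1}$. For $j\le n$, each residue class modulo $2m_n+1$ forms a martingale difference sequence. The Burkholder and Minkowski inequalities give, for $p\ge2$ and $k<l\le n$,

$$\Big\|\sum_{k<j\le l}X_j\Big\|_p\le C_p(2m_n+1)\Big(\sum_{k<j\le l}\|X_j\|_p^2\Big)^{1/2}. \tag{3.10}$$

Multiply the variables in (3.8) by $1\{|v_j|\le j^\epsilon\}$. On $\Omega_0$ this changes finitely many terms, and the norms become at most $C_pj^{C\epsilon}$. Now (3.10) with large $p$, a union bound over $(k,l)$, and the Borel–Cantelli lemma give (3.8). ∎

*Proof of Theorem 1.* (a) We have $\kappa>\frac12$ and $\kappa>1-\kappa\theta$. Also $\nabla R(z_{n-1})-\nabla R(v_n)\prec n^{-\kappa\theta}$. Lemma 3 and summation by parts show that $\sum\gamma_n\zeta_n$ and $\sum\gamma_n\nabla R(z_{n-1})^T\zeta_n$ converge on $\Omega_0$.

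By Lemma 2, the first-order Taylor remainder of $R$ along (2.3) is $\prec n^{-\kappa(1+\theta)}$, which is summable. Hence, almost surely on $\Omega_0$,

$$R(z_n)+\sum_{k\le n}\gamma_k|\nabla R(z_{k-1})|^2\quad\text{has a finite limit}. \tag{3.11}$$

On a bounded trajectory the two terms converge separately. Suppose $|\nabla R(z_n)|\ge2\delta$ infinitely often. The gradient is bounded and uniformly continuous on bounded sets, and $\sum\gamma_n\zeta_n$ converges. So there is $\tau>0$ such that, after each sufficiently late occurrence, $|\nabla R|\ge\delta$ persists until the step widths add up to $\tau$. This contradicts the convergence of the sum in (3.11).

(b) Fix an even $p\ge2$. Put

$$a_n=E|z_n|^p,\qquad A_n=1+\max_{k\le n}a_k,\qquad M_n=1+\max_{k\le n}\|\tilde w_k\|_p.$$

These are finite. Since $x_n$ is independent of $\tilde w_n$, (3.9) gives

$$\|z_n-z_{n-1}\|_p+\|z_{n-1}-\tilde w_n\|_p\le C\gamma_nM_n.$$

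As $\gamma_n\to0$, it follows that $M_n^p\le CA_{n-1}$. Taylor's formula and Hölder's inequality yield

$$a_n\le a_{n-1}-p\gamma_nE\{|\tilde w_n|^{p-2}W_n\tilde w_n^Ts_n\}+C\gamma_n^2A_{n-1}.$$

By convexity, on every path,

$$W_n\tilde w_n^Ts_n\ge\omega\,\tilde w_n^T(s_n-s(x_n,0))-CL(x_n)|\tilde w_n|.$$

The right side involves no later observations. Its expectation given $\mathcal F_{n-1}$ is at least $\omega\mu|\tilde w_n|^2-C|\tilde w_n|$, where $\mu$ is the strong convexity constant of $J$. Also $E|\tilde w_n|^p\ge2^{1-p}a_{n-1}-C\gamma_n^pA_{n-1}$. Therefore, for some $\mu'>0$,

$$a_n\le(1-\mu'\gamma_n)a_{n-1}+C\gamma_n+C\gamma_n^2A_{n-1}.$$

For large $n$ this implies $A_n\le\max(A_{n-1},C)$. Thus all moments of $w_n$ are bounded, and $P(\Omega_0)=1$.

Write $R(w)=E\{\varphi(F_w(Q))Q\}$, subtract from $Q$ its tangent at $0$, and use $\varphi\ge\omega$. This gives $R(w)\ge\frac12\omega\mu|w|^2-C(1+|w|)$. So (3.11) implies boundedness.

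If $\varphi$ is nondecreasing, the rearrangement inequality gives

$$R(w)=\omega J(w)+\sup_UE\{(\varphi(U)-\omega)Q(x,w)\},$$

where $U$ ranges over uniform variables coupled with $x$. Hence $R$ is strongly convex, and (a) completes the proof. ∎

## 4. THE SPECTRUM OF THE SIGN RULE

The argument in [1] averages $r_n$ separately from $\Delta_{n-1}$, although both depend on $x_{n-1}$. No choice of the constants removes the resulting bias.

**Theorem 2.** For every triple $\alpha$ admitted in (1.3), the spectrum $\varphi_\alpha$ is nonconstant. Moreover, there is a single law with bounded density on the unit ball of $\mathbb R^4$ such that, for $Q=\frac12|w-x|^2$, algorithm (2.1) with rule (1.3) and $c_n=1$ satisfies

$$P(w_n\to Ex)=0$$

for every admissible $\alpha$, every $w_0$, every $\gamma_1>0$ and every $\frac12<\kappa\le1$.

*Proof.* We show that $\varphi$ extends to an unbounded entire function.

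*1) An operator formula.* Put $b=1-\alpha_1$. Let $\mathcal A$ be the space of functions analytic in the unit disc and continuous on its closure, with the supremum norm. Define

$$S_\pm f(r)=f(br+\alpha_3\pm\alpha_2),\qquad Mf(r)=rf(r),\qquad D=S_+-S_-,\qquad A=DM.$$

The arguments of $S_\pm f$ lie in the disc of radius $b+\alpha_2+\alpha_3<1$. Hence $D$ and $A$ are compact, and their ranges consist of functions analytic in a disc of radius greater than $1$.

Drive (1.3) by $(U_k)$. Let $G_u(r)$ be the expectation of $1+r_1+r_1r_2+\cdots$ when $r_0=r\in\mathbb C$ and $U_0=u$. Since $|r_k|\le\rho_0+b^k|r|$,

$$|G_u(r)|\le(1-\rho_0)^{-1}\prod_{j\ge1}(1+b^j|r|/\rho_0).$$

Thus $G_u$ is entire of order zero.

Let $\pi_u$ be the stationary law of $r_0$ given $U_0=u$, regarded as a functional on $\mathcal A$. Conditioning on $U_1$, respectively $U_{-1}$, gives

$$G_u=1+\int_0^uS_+MG_v\,dv+\int_u^1S_-MG_v\,dv, \tag{4.1}$$

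$$\pi_u=\int_0^u\pi_vS_-\,dv+\int_u^1\pi_vS_+\,dv.$$

Hence $G_u=e^{uA}G_0$ and $\pi_u=\pi_0e^{-uD}$. Past and future are independent given $U_0$, so

$$\varphi(u)=\pi_0\,e^{-uD}e^{uA}G_0. \tag{4.2}$$

The right side is entire in $u$.

*2) The eigenvalues.* Differentiation gives

$$(Df)^{(k)}=b^kDf^{(k)},\qquad (Af)^{(k)}=\lambda_kB_kf^{(k)},\qquad \lambda_k=2\alpha_2(k+1)b^k. \tag{4.3}$$

Here $B_kF(r)$ is the mean of $F(y)+yF'(y)/(k+1)$ over $y=br+\alpha_3+t$, $-\alpha_2\le t\le\alpha_2$. By Cauchy's estimate, $B_k$ converges in norm to the operator $B$ that takes the mean of $F(y)$.

Let $(A-\lambda)^jf=0$ with $\lambda\ne0$. Then $f$ lies in the range of $A$, so $f^{(k)}\in\mathcal A$ and $(\lambda_kB_k-\lambda)^jf^{(k)}=0$. Since $\lambda_k\to0$, $f$ is a polynomial. The same argument applies to $D$.

The operator $D$ lowers the degree of a nonconstant polynomial by exactly one and annihilates constants. It therefore has spectral radius zero, and $\|e^{-uD}\|\le e^{o(u)}$ as $u\to\infty$.

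On polynomials, $A$ is triangular with diagonal $(\lambda_k)$, so these are its nonzero eigenvalues. For large $k$, $\lambda_k$ is algebraically simple, with an eigenpolynomial $p_k$ of degree $k$.

*3) $G_0$ has a component along some such $p_k$.* By (4.1), $G_0\neq0$. If $G_0$ were a polynomial of degree $k$ with leading coefficient $g$, then $G_v$ would have leading coefficient $ge^{\lambda_kv}$. The right side of (4.1) at $u=0$ would then have degree $k+1$. So $G_0$ is not a polynomial.

The oscillation of $B^nF$ is at most $Cb^n\|F\|$. Hence $1$ is an isolated, algebraically simple eigenvalue of $B$. Also $B_k1=1$. Norm continuity of Riesz projections gives, for $k\ge k_0$, functionals $\Lambda_k$ with

$$\Lambda_kB_k=\Lambda_k,\qquad \Lambda_k1=1,\qquad \|\Lambda_k\|\le C.$$

Enlarge $k_0$ so that $\lambda_k$ is simple for $k\ge k_0$.

Put $h_j=G_0^{(j)}(0)$. Order zero implies $|h_j|^{1/j}\to0$. For $\tau>0$, choose $k\ge k_0$ maximizing $|h_k|\tau^{-k}$. Then $h_k\ne0$ and

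$$\|G_0^{(k)}/h_k-1\|\le e^\tau-1.$$

For small $\tau$, therefore, $\Lambda_kG_0^{(k)}\ne0$. By (4.3), $f\mapsto\Lambda_k(Af)^{(k)}$ is a bounded left eigenvector of $A$ for $\lambda_k$, and it does not vanish at $G_0$. So the spectral projection of $G_0$ at $\lambda_k$ is a nonzero multiple of $p_k$.

*4) Growth of $\varphi$.* Splitting off the finitely many eigenvalues $\lambda\ge\lambda_k$ in (4.2), we obtain

$$\varphi(u)=\sum_{\lambda\ge\lambda_k}P_\lambda(u)e^{\lambda u}+O(e^{\lambda'u}),\qquad u\to\infty,$$

with polynomials $P_\lambda$ and $\lambda'<\lambda_k$. The polynomial $P_{\lambda_k}$ is a nonzero multiple of $\pi_0e^{-uD}p_k$. It has degree exactly $k$, because $D^kp_k$ is a nonzero constant. Thus $|\varphi(u)|\to\infty$, and $\varphi$ cannot be constant on $[0,1]$.

*5) A common counterexample.* Let $x=U^{1/4}e$, with $U$ uniform on $[0,1]$. Given $U$, let $e$ have density $1+g(U)^Te$ with respect to the uniform law on the unit sphere, where $|g|\le1$. Then $x$ and $|w-x|$ have uniformly bounded densities, so (3.2) holds for all $\theta<1$. Moreover,

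$$Ex=\tfrac14\int_0^1u^{1/4}g\,du,\qquad \nabla R_\alpha(0)=-\tfrac14\int_0^1u^{1/4}\varphi_\alpha\,g\,du.$$

Choose functions $f_j$, $j\ge1$, bounded by $1$, whose closed span is the orthogonal complement of $u^{1/4}$ in $L^2[0,1]$. Take the four components of $g$ at random as $g_i=\sum_j2^{-j-1}\eta_{ij}f_j$, with independent $\eta_{ij}$ uniform on $[-1,1]$. Then $Ex=0$ for every realization.

Since $\varphi_\alpha$ is nonconstant, some $f_j$ is not orthogonal to $u^{1/4}\varphi_\alpha$. The series for $W$ shows that $\alpha\mapsto\varphi_\alpha$ is locally Lipschitz in the supremum norm. So the four independent components of $\nabla R_\alpha(0)$ have densities bounded locally uniformly in $\alpha$.

Take a $\delta$-net of a compact set of triples; it has $O(\delta^{-3})$ points. A zero of $\nabla R_\alpha(0)$ in that set forces a value $O(\delta)$ at a net point. This has probability $O(\delta^{-3}\delta^4)$, which tends to $0$. Hence almost every $g$ gives $\nabla R_\alpha(0)\ne0$ for all admissible $\alpha$. Theorem 1(a) completes the proof. ∎

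## 5. COMPARISON OF THE CONVERGENCE SPEEDS

We measure accuracy by the limit law of $\bar w_n=n^{-1}\sum_{k\le n}w_k$, so that the one-step algorithm attains (1.2) without matrix gains.

Let $w^\circ$ be a zero of $\nabla R$. Write $s(x)=s(x,w^\circ)$, $U=F_{w^\circ}(Q(x,w^\circ))$ and $Y_k=Y_k(w^\circ)$. With primes denoting an independent copy, define

$$\iota(x)=\varphi(U)s(x)+E'\Big\{\frac{d\varphi}{du}(U')\,\big(1\{U<U'\}-U'\big)\,s(x')\Big\}, \tag{5.1}$$

$$\Sigma_\varphi=\operatorname{Cov}\iota(x),\qquad N_k=Y_k-\iota(x_k),\qquad \Xi=\sum_{k\in\mathbb Z}E\,N_0N_k^T.$$

The matrix $\Sigma_\varphi$ depends on the rule only through its spectrum. In the expectations below, $x=x_0$ and $W=W_0(w^\circ)$.

**Theorem 3.** Let (3.1)–(3.3) hold with $\frac34<\kappa<1$ and $\kappa\theta>\frac12$. Suppose that $w_n\to w^\circ$ almost surely, and that

$$\nabla R(w)=H(w-w^\circ)+O(|w-w^\circ|^2)$$

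with $H$ symmetric and positive definite. Then

$$\sqrt n\,(\bar w_n-w^\circ)\Rightarrow\mathcal N(0,V),\qquad V=H^{-1}(\Sigma_\varphi+\Xi)H^{-1}, \tag{5.2}$$

and

$$\Xi\succeq E\{(W-\varphi(U))^2\operatorname{Cov}(s\mid U)\}\succeq0. \tag{5.3}$$

*Proof. 1) A rate.* Put $e_n=z_n-w^\circ$ and $\nu=\max(\kappa/2,\,1-\kappa\theta)<\frac12$. For small $\epsilon>0$, let $k=n-\lceil n^{\kappa+\epsilon}\rceil$. Lemma 3 and summation by parts give

$$\max_{k<j\le n}\Big|\sum_{k<i\le j}\gamma_i\zeta_i\Big|\le\eta_n=O(n^{\nu-\kappa+2\epsilon}).$$

The variables $\hat e_j=e_j+\sum_{k<i\le j}\gamma_i\zeta_i$ satisfy $\hat e_j=\hat e_{j-1}-\gamma_j\nabla R(z_{j-1})$. Since $e_j\to0$, there is $\lambda>0$ such that, for large $n$,

$$|\hat e_j|\le(1-\lambda\gamma_j)|\hat e_{j-1}|+C\gamma_j\eta_n.$$

Hence $|e_n|\le\exp(-\lambda\gamma_1n^\epsilon)|e_k|+C\eta_n$, and $e_n\prec n^{\nu-\kappa}$. Note that $\nu-\kappa<-\frac14$.

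*2) Linearization.* By (2.3) and summation by parts,

$$\sum_{k\le n}\big(\nabla R(z_{k-1})+\zeta_k\big)=\sum_{k\le n}\frac{e_{k-1}-e_k}{\gamma_k}\prec n^\nu.$$

Both $\sum_{k\le n}|e_k|^2$ and $\sum_{k\le n}|z_k-w_k|$ are $o(\sqrt n)$. With (3.7), this gives almost surely

$$nH(\bar w_n-w^\circ)=-\sum_{k\le n}\xi_k(v_k)+o(\sqrt n).$$

Apply (3.10) with $p=2$ to

$$X_k=\big(\xi_k(v_k)-\xi_k(w^\circ)\big)\,1\{|v_k-w^\circ|\le k^{-1/4}\}.$$

The indicators are eventually $1$, and $E|X_k|^2\le Ck^{-\theta/8}$ by Lemmas 1 and 2. Hence $\sum_{k\le n}X_k=o_P(\sqrt n)$. Also $\sum_kE|\xi_k(w^\circ)-Y_k|<\infty$. Therefore

$$\sqrt n\,(\bar w_n-w^\circ)=-H^{-1}n^{-1/2}\sum_{k\le n}Y_k+o_P(1).$$

The sequence $Y_k^m$ is stationary and $2m$-dependent, so it obeys the central limit theorem. The centered, normalized sums of $Y_k^{m+1}-Y_k^m$ have $L^2$ norm $O(\sqrt{m+1}\,\rho^m)$, uniformly in $n$. Letting $m\to\infty$ shows that $n^{-1/2}\sum_{k\le n}Y_k$ has a normal limit with covariance $\Gamma=\sum_kEY_0Y_k^T$.

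*3) The covariance.* We compute the first projection in Hoeffding's decomposition [13]. Give the variables $U_j$, $j\ne0$, the density $1+tg$, where $g$ is bounded and $\int_0^1 g=0$. Since $W^m$ depends only on the order pattern, its expectation given $U_0=u$ becomes $\varphi_m(u+t\int_0^ug)$.

Differentiate at $t=0$. Since $g$ is arbitrary, for almost every $v$,

$$\sum_{j\ne0}\big(E\{W^m\mid U_0=u,U_j=v\}-\varphi_m(u)\big)=\frac{d\varphi_m}{du}(u)\,\big(1\{v<u\}-u\big).$$

Passing from $m$ to $m+1$ changes $O(m+1)$ terms on the left, each by $O(\rho^m)$. By Lemma 1, the identity therefore holds for $W$ and $\varphi$. Consequently,

$$\sum_jE\{Y_0\mid x_j=x\}=\iota(x).$$

It follows that $\sum_jE\,N_0\iota(x_j)^T=0$, and so $\Gamma=\Sigma_\varphi+\Xi$.

Finally, $N_k$ is the sum of a function of the ranks $(U_j)$ and the term

$$\big(W_k(w^\circ)-\varphi(U_k)\big)\big(s(x_k)-E\{s(x_k)\mid U_k\}\big).$$

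Given all the ranks, these terms are independent and centered. They are thus uncorrelated with each other and with the first parts, which proves (5.3). ∎

The comparison with the one-step algorithm can now be made for the whole class.

**Theorem 4.** For a comparison rule with $\int_0^1\varphi>0$, exactly one of the following cases occurs.

(a) *The spectrum is nonconstant.* Then there is a law with bounded density on $[-1,1]$ such that, for $Q=\frac12(w-x)^2$ and any $\frac12<\kappa\le1$, $P(w_n\to Ex)=0$.

(b) *The spectrum is constant, but $W((U_k))$ is not almost surely constant.* Then $R$ is a positive multiple of $J$. Whenever Theorem 3 applies at $w^*$, $V\succeq V^*$. The difference is positive definite if $\operatorname{Cov}(s\mid U)$ is almost surely positive definite.

(c) *$W((U_k))$ is almost surely constant.* Then $R$ is a positive multiple of $J$, and $V=V^*$ whenever Theorem 3 applies at $w^*$.

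*Proof.* In case (a), the functions $u$ and $u\varphi(u)$ are linearly independent. Choose $g$ with $|g|\le1$, $\int_0^1 ug\,du=0$ and $\int_0^1 u\varphi g\,du\ne0$. Give $x$ the density $\frac12(1+g(|x|)\operatorname{sign}x)$. Then $Ex=0$, while $\nabla R(0)=-\int_0^1 u\varphi g\,du\ne0$. Theorem 1(a) applies.

If $\varphi$ is constant, then $H=\varphi\nabla^2J(w^*)$ and $\iota=\varphi s$. Hence $V=V^*+H^{-1}\Xi H^{-1}$. Case (b) follows from (5.3), and in case (c) $N_k=0$. ∎

Rule (1.3) and both restart rules belong to case (a). Example 3 converts each of them to case (c).

Next we show that, up to normalization, every positive polynomial spectrum can be realized by momentum alone, with an arbitrarily small excess.

**Theorem 5.** Let $g$ be a polynomial that is positive on $[0,1]$. There is $K>0$ such that, for every large $m$, some positive rule with $c_n=1$, using only the latest $m+2$ losses, has spectrum $Kg$. For a fixed problem satisfying (3.1) and (3.2), and a fixed zero $w^\circ$ of $\nabla R$, these rules have $\Xi=O(1/m)$.

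*Proof.* Write $g(u)=\sum_jg_ju^j$. Let $Z_n$ count those of the previous $m$ losses that are smaller than $Q_n$. Use Example 2 with

$$V_n=K\sum_jg_j\binom{Z_n}{j}\Big/\binom mj=K\,g(Z_n/m)+O(1/m).$$

For $K=2/\min g$ and large $m$, we have $V_n\ge1$. The $j$-th ratio is the fraction of $j$-element subsets of the window that lie entirely below $Q_n$. For independent ranks its conditional mean is $u^j$, so $\varphi=Kg$.

Consider the Hoeffding component of $\sum_{k\le n}Y_k$ on an index set $S$ of size $l\ge2$. It vanishes unless $l\le\deg g+1$ and $S$ has diameter at most $m$. Only the subsets containing $S\setminus\{k\}$ contribute to the component of $Y_k$.

Thus $k=\max S$ contributes $O(m^{1-l})$ in $L^2$ norm, and at most $m$ other values of $k$ contribute $O(m^{-l})$ each. There are $O((n+m)m^{l-1})$ relevant sets of size $l$. By orthogonality, the components with $l\ge2$ have total variance $O((n+m)/m)$.

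The first-order part differs from $\sum_{k\le n}\iota(x_k)$ only by boundary terms whose variance is bounded in $n$. Dividing by $n$ and letting $n\to\infty$ gives $\Xi=O(1/m)$. ∎

A nonconstant spectrum can be an advantage when symmetry makes $R$ and $J$ share their minimum point. Consider the regression problem

$$x=(a,y),\qquad y=a^Tw^*+\varepsilon,\qquad Q=\tfrac12(y-a^Tw)^2. \tag{5.4}$$

Let $a$ and $\varepsilon$ be independent with all moments finite, and let $\Phi=E\,aa^T$ be positive definite. Let $\varepsilon$ have variance $\sigma^2$ and an even Lipschitz density $f$ that is nonincreasing on $[0,\infty)$. Put $\ell=-f'/f$, and assume that the Fisher information $I=E\ell(\varepsilon)^2$ is finite. Here $V^*=\sigma^2\Phi^{-1}$.

**Theorem 6.** Consider problem (5.4) under these assumptions, with $\frac34<\kappa<1$.

(a) Every positive rule gives $w_n\to w^*$ almost surely, and

$$\sqrt n\,(\bar w_n-w^*)\Rightarrow\mathcal N(0,v\,\Phi^{-1}),\qquad v=\frac{E\{W^2\varepsilon^2\}}{\big(E\{W\varepsilon\,\ell(\varepsilon)\}\big)^2}. \tag{5.5}$$

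(b) The infimum of $v$ over positive rules is $1/I$, also under the restriction $c_n=1$. It is smaller than $\sigma^2$ unless the noise is Gaussian.

(c) Let $f(t)\propto e^{-|t|^p}$. Use rule (1.3) with fixed $\alpha_1$, $r_1=0$ and sufficiently small $\alpha_2=\alpha_3$. Then $v<\sigma^2$ if $p>2$, and $v>\sigma^2$ if $1\le p<2$.

*Proof.* (a) Conditions (3.1) and (3.2) hold for every $\theta<1$. Put $e=w-w^*$, let $\Pi_e$ be the distribution function of $|\varepsilon-a^Te|$, and let $\psi_e(t)=t\,\varphi(\Pi_e(|t|))$. By (3.5),

$$\nabla R(w)=-E\{a\,\psi_e(\varepsilon-a^Te)\}.$$

For a number $h\ne0$,

$$E\psi_e(\varepsilon-h)=\int_0^\infty\psi_e(t)\,\big(f(t+h)-f(t-h)\big)\,dt$$

has the sign of $-h$, by unimodality and $\varphi\ge\omega$. Hence $e^T\nabla R(w)>0$ for $e\ne0$, and Theorem 1 gives convergence to $w^*$.

Since $f$ is even and Lipschitz, $\sup|\Pi_e-\Pi_0|=O(|e|^2)$. Moreover,

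$$\psi_0'(t)=\varphi(\Pi_0(|t|))+2|t|f(t)\,\varphi'(\Pi_0(|t|))$$

is locally Lipschitz, with derivative $O(1+|t|)$. Consequently,

$$\nabla R(w)=E\psi_0'(\varepsilon)\,\Phi e+O(|e|^2).$$

Integration by parts gives $E\psi_0'(\varepsilon)=E\{W\varepsilon\ell(\varepsilon)\}$. This is at least $\omega$, because $\varepsilon\ell(\varepsilon)\ge0$ has mean $1$.

The signs of the errors are independent of their absolute values and of the regressors. So the $Y_k$ are uncorrelated, and $\Gamma=E\{W^2\varepsilon^2\}\Phi$. Theorem 3 gives (5.5).

(b) The Cauchy–Schwarz inequality gives $v\ge1/I$. For $W=1$ it gives $\sigma^2\ge1/I$, with equality only if $\ell$ is linear, that is, only for Gaussian noise.

The ratio $\ell(\varepsilon)/\varepsilon$ is a nonnegative function of $U=\Pi_0(|\varepsilon|)$. It is square integrable for the finite measure $\varepsilon^2\,dP$. Hence there are positive continuous functions $g$ for which $g(U)\varepsilon$ is arbitrarily close to $\ell(\varepsilon)$ in $L^2$.

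Use Example 2 with $V_n=g(Z_n/m)/\min g$, where $Z_n$ is as in the proof of Theorem 5. As $m\to\infty$, $W\to g(U)/\min g$ almost surely and boundedly. Since $v$ is unchanged by scaling $W$, it can be brought arbitrarily close to $1/I$.

(c) Put $\alpha_2=\alpha_3=\tau$. Then $r_n\ge0$, so the rule is positive. On the two-sided sequence, $W=1+r_1+O(\tau^2)$ uniformly, and

$$E\{r_1\mid U_0=u\}=\tau/\alpha_1+\alpha_1\tau(2u-1).$$

Substitution in (5.5) gives

$$v/\sigma^2=1+4\alpha_1\tau\,E\{U(\varepsilon^2/\sigma^2-p|\varepsilon|^p)\}+O(\tau^2).$$

The factor $\varepsilon^2/\sigma^2-p|\varepsilon|^p$ has mean zero and changes sign once as $|\varepsilon|$ increases. The change is from positive to negative for $p>2$, and the reverse for $p<2$. Since $U$ increases strictly with $|\varepsilon|$, the assertion follows. ∎

The value $1/I$ is classically attained by a nonlinear transformation of the observations (Anbar [14], Fabian [15]). Theorem 6 approaches it with unchanged least-squares gradients and a momentum coefficient that sees only comparisons. The rule in part (b) has to be matched to the shape of $f$. Part (c) confirms that Fritzsch's own algorithm, after averaging, can pass the bound (1.2). By Theorem 4, every rule that does so in the setting of Theorem 3 misses the minimum of some other problem.

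These results are asymptotic and concern comparisons between losses of different observations. They do not cover the initial phase of adaptation. Nor do they cover loss distributions with atoms, such as those of noiseless problems or finite data sets, which (3.2) excludes.
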